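\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newcommand{\vep}{\varepsilon}
\newcommand{\ph}{\widehat{\boldsymbol{p}}_n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pfbox}{\hfill\mbox{$\square$}}

\begin{document}

\title{\bf A Short Proof of Chen's Theorem on Minimum Sample Size
for Estimation of Binomial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum sample size for estimating a binomial parameter can be computed
exactly thanks to a theorem of X.~Chen: on any closed interval of parameter
values, the coverage probability is smallest at a point of an explicit finite
set. The existing proofs depend on the unimodality of sums of consecutive
binomial probabilities and on a passage to the limit at the jumps of the
coverage probability.

We prove the full theorem without either ingredient. The smallest minimizer is
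compared with two neighbors, obtained by dividing and multiplying its odds by
the same factor, and one termwise inequality finishes the argument. The proof
involves no differentiation, no identity for binomial coefficients and no
boundary cases. It applies equally to relative error.
\end{abstract}

\section{Introduction}

Before a proportion can be estimated, one has to decide how many observations
to collect. The standard model for this decision is the following.

Let $X_1, \dots, X_n$ be independent random variables, each equal to $1$ with
probability $p$ and to $0$ otherwise. The unknown $p$ is known to lie in an
interval $[a,b]$ and is estimated by $\ph = (X_1 + \cdots + X_n)/n$. The
probability that $\ph$ meets a given error requirement is called the coverage
probability. A sample size is adequate if this probability is high enough for
every admissible $p$. One is thus led to ask:

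\bigskip

{\it For a fixed sample size, where in $[a,b]$ is the coverage probability
smallest?}

\bigskip

Chen \cite{Chen} showed that only finitely many explicitly given points need to
be examined. Our contribution is a short and self-contained proof of that
result.

Section 2 treats absolute error; it states the main theorem, reviews the earlier
proofs and explains the new one. Sections 3 and 4 deal with the relative and the
mixed error criteria, and Section 5 concludes. The proofs are collected in the
appendices. Appendix A contains the whole proof of the main theorem.

As for notation, $n$ is a fixed positive integer, $\Z$ is the set of integers,
and the index $k$ always runs over $0, 1, \dots, n$. For $q \in [0,1]$ we write
\[
B_k(q) = \binom{n}{k} q^k (1-q)^{n-k},
\]
so that $\sum_k B_k(q) = 1$. The {\it odds} of $q \in (0,1)$ are $q/(1-q)$.

\section{Control of Absolute Error}

Given a margin $\vep \in (0,1)$ and a confidence level $1 - \delta$, one seeks
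the least $n$ for which
\begin{equation} \label{goal}
\Pr \{ |\ph - p| < \vep \} > 1 - \delta \qquad \text{for all } p \in [a,b].
\end{equation}
The normal approximation does not guarantee (\ref{goal}), and the Chebyshev and
Chernoff bounds guarantee it at the price of superfluous observations. Rahme and
Joseph \cite{Rahme} computed exact sample sizes for a modified criterion. The
following result, Theorem 1 of \cite{Chen}, turns (\ref{goal}) itself into a
finite computation.

\begin{theorem}[Chen] \label{thm_abs}
Suppose that $0 < \vep < 1$ and $0 \leq a < b \leq 1$, and put
\[
\mathscr{S} = \{a, b\}
\cup \{ \tfrac{\ell}{n} + \vep \in (a,b) : \ell \in \Z \}
\cup \{ \tfrac{\ell}{n} - \vep \in (a,b) : \ell \in \Z \}.
\]
As a function of $p \in [a,b]$, the probability $\Pr \{ |\ph - p| < \vep \}$
attains its minimum at a point of $\mathscr{S}$. Moreover,
$|\mathscr{S}| < 2n(b-a) + 4$.
\end{theorem}

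The proof is in Appendix A. The earlier proofs have a common plan in three
steps.
\begin{enumerate}
\item[(i)] Between adjacent points of $\mathscr{S}$, the coverage probability is
identified with a fixed sum $B_g + \cdots + B_h$.
\item[(ii)] Every such sum is shown to be unimodal. Its derivative is telescoped
to two terms, and their ratio is analyzed. Sums that reach $0$ or $n$ are
treated separately.
\item[(iii)] The one-sided limits at the points of $\mathscr{S}$ are compared
with the values there.
\end{enumerate}
In \cite{Chen} this takes six lemmas, and step (ii) is divided into six cases.
The most economical version known to us is in Chen's work on random intervals
\cite[Theorem 7]{ChenRI}, which carries out (i) and (iii) without floor and
ceiling functions. Unimodality is a hypothesis there, to be checked by
differentiation, and it is also a hypothesis in the extension by Chen and Chen
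\cite{ChenChen}. The exclusion of local minima in \cite[Theorem 9]{ChenRI}
relies on it as well. In related work, Wang \cite{Wang} located the infimum of
the coverage probability for binomial confidence intervals with monotone limits,
and D\"umbgen \cite[proof of Theorem 1(c)]{Duembgen} showed that the sums in
(ii) are log-concave in the logarithm of the odds.

Our proof does not study the shape of these sums. Divide and multiply the odds
of $p$ by a factor $e^t$ close to $1$. A suitable mixture of the two resulting
distributions is the original one, reweighted in proportion to
$\cosh(t(k - np))$. This weight grows with the estimation error $|k/n - p|$, so
it favors the outcomes that miss the margin. If $p \notin \mathscr{S}$, the same
outcomes miss the margin at all three parameters. Hence a weighted average of
the coverage probabilities at the two neighbors is at most the coverage
probability at $p$, and $p$ cannot be the smallest minimizer.

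The tools are classical. Comparing one member of an exponential family with a
positive combination of two others is the device behind optimal two-sided tests
\cite[Section 3.7]{Lehmann}, and is an elementary instance of variation
diminishing \cite{Karlin}. Summing a termwise sign inequality is the method of
the Neyman--Pearson lemma. No result of these theories is invoked here. What we
add is to make the comparison locally, symmetrically, and at the smallest
minimizer. Locality keeps the argument away from the jumps and from
$p \in \{0,1\}$. Symmetry makes the weight a function of the error alone. The
choice of the smallest minimizer takes care of intervals on which the coverage
probability is constant.

\section{Control of Relative Error}

If the error is measured relative to $p$, the margin $\vep$ in (\ref{goal})
becomes $\vep p$. The corresponding reduction is Theorem 3 of \cite{Chen}.

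\begin{theorem}[Chen] \label{thm_rel}
Suppose that $0 < \vep < 1$ and $0 < a < b \leq 1$. As a function of
$p \in [a,b]$, the probability $\Pr \{ |\ph - p| < \vep p \}$ attains its
minimum at a point of
\[
\{a, b\}
\cup \{ \tfrac{\ell}{n(1 + \vep)} \in (a,b) : \ell \in \Z \}
\cup \{ \tfrac{\ell}{n(1 - \vep)} \in (a,b) : \ell \in \Z \}.
\]
This set has fewer than $2n(b-a) + 4$ points.
\end{theorem}

In \cite{Chen} this requires a second series of lemmas. Appendix B shows that
our proof of Theorem \ref{thm_abs} already covers it.

\section{Control of Absolute Error or Relative Error}

Under the mixed criterion, an estimate is acceptable if it meets either an
absolute margin $\vep_a$ or a relative margin $\vep_r$. The two preceding
theorems combine as follows.

\begin{theorem} \label{thm_mix}
Suppose that $\vep_a, \vep_r \in (0,1)$ and that $\theta = \vep_a / \vep_r$
satisfies $0 \leq a < \theta < b \leq 1$. As a function of $p \in [a,b]$, the
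probability $\Pr \{ |\ph - p| < \vep_a \text{ or } |\ph - p| < \vep_r p \}$
attains its minimum at a point of
\[
\{a, \theta, b\}
\cup \{ \tfrac{\ell}{n} \pm \vep_a \in (a,\theta) : \ell \in \Z \}
\cup \{ \tfrac{\ell}{n(1 \pm \vep_r)} \in (\theta,b) : \ell \in \Z \}.
\]
This set has fewer than $2n(b-a) + 7$ points.
\end{theorem}

The deduction, given in Appendix C, is the one indicated in \cite{Chen}. The
statement is Theorem 5 of that paper with an apparent misprint corrected: there
the ranges attached to $\frac{\ell}{n} - \vep_a$ and
$\frac{\ell}{n(1 + \vep_r)}$ are interchanged. The correction is needed. For
$n = 2$, $\vep_a = \frac14$, $\vep_r = \frac12$ and
$[a,b] = [\frac25, \frac34]$, the printed set is
$\{ \frac25, \frac12, \frac34 \}$, with coverage probabilities
$\frac{12}{25}, \frac12, \frac{15}{16}$, whereas $p = \frac23$ gives the smaller
value $\frac49$.

\section{Conclusion}

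The finite reduction behind exact binomial sample sizes follows from one
observation: mixing two symmetric perturbations of the odds moves probability
toward large errors. The values of the binomial coefficients play no part, and
the absolute and relative criteria are handled by the same argument. The
recursive bounds of \cite{Chen}, which accelerate the remaining finite
computation, are a separate matter and can be used as before.

\appendix

\section{Proof of Theorem \ref{thm_abs}}

Let $I_k$ be the indicator function of the open interval
$(\frac{k}{n} - \vep, \frac{k}{n} + \vep)$. The coverage probability is
$C = \sum_k I_k B_k$. It is lower semicontinuous, because the intervals are open
and the $B_k$ are continuous and nonnegative. Hence $C$ has a minimum
$m \in [0,1]$ on $[a,b]$, and its minimizers form a closed set. Let $p$ be the
smallest minimizer, and suppose that $p \notin \mathscr{S}$.

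Then $a < p < b$, and every $I_k$ is constant near $p$. Let $u < p < v$ be the
numbers whose odds are $e^{-t}$ and $e^{t}$ times the odds of $p$, where $t > 0$
is so small that $u, v \in (a,b)$ and $I_k(u) = I_k(p) = I_k(v)$ for all $k$.
By the definition of $B_k$,
\[
B_k(u) = \Big( \frac{1-u}{1-p} \Big)^{n} e^{-tk} B_k(p), \qquad
B_k(v) = \Big( \frac{1-v}{1-p} \Big)^{n} e^{tk} B_k(p).
\]
So there are $\lambda, \mu > 0$, independent of $k$, such that
\begin{equation} \label{mix}
\lambda B_k(u) + \mu B_k(v) = \cosh (t(k - np)) \, B_k(p).
\end{equation}
We have $I_k(p) - m \geq 0$ if $|k - np| < n \vep$, and $I_k(p) - m \leq 0$
otherwise. Since $\cosh z$ increases with $|z|$, it follows that
\begin{equation} \label{sign}
[I_k(p) - m] \cosh (t(k - np)) \leq [I_k(p) - m] \cosh (t n \vep)
\end{equation}
for every $k$. Multiply (\ref{sign}) by $B_k(p)$, apply (\ref{mix}) and sum over
$k$ to obtain
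\[
\lambda \, [C(u) - m] + \mu \, [C(v) - m] \leq [C(p) - m] \cosh (t n \vep) = 0.
\]
But $C(u) > m$ and $C(v) \geq m$, because $p$ is the smallest minimizer. This
contradiction shows that $p \in \mathscr{S}$.

Finally, if $N$ points of a progression with step $\frac1n$ lie in $(a,b)$, then
$\frac{N-1}{n} < b - a$. Hence
$|\mathscr{S}| < 2 + 2[n(b-a) + 1] = 2n(b-a) + 4$. \pfbox

\section{Proof of Theorem \ref{thm_rel}}

The inequality $|\frac{k}{n} - q| < \vep q$ holds exactly when $q$ lies in the
open interval $\big( \frac{k}{n(1 + \vep)}, \frac{k}{n(1 - \vep)} \big)$, which
is empty for $k = 0$. Let $I_k$ now be the indicator function of this interval,
and let $\mathscr{S}$ be the set in Theorem \ref{thm_rel}. Again the coverage
probability is $\sum_k I_k B_k$, and every $I_k$ is constant near each point of
$[a,b] \setminus \mathscr{S}$. Moreover, $I_k(p) = 1$ exactly when
$|k - np| < n \vep p$. The argument of Appendix A, with $n \vep p$ in place of
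$n \vep$, therefore shows that the smallest minimizer exists and lies in
$\mathscr{S}$.

The two progressions have steps $\frac{1}{n(1 \pm \vep)}$, so they have fewer
than $n(1 \pm \vep)(b-a) + 1$ points in $(a,b)$, respectively. Together with $a$
and $b$, this makes fewer than $2n(b-a) + 4$ points. \pfbox

\section{Proof of Theorem \ref{thm_mix}}

The event in question is $\{ |\ph - p| < \max (\vep_a, \vep_r p) \}$. The
maximum equals $\vep_a$ on $[a, \theta]$ and $\vep_r p$ on $[\theta, b]$. Apply
Theorem \ref{thm_abs} to the first interval and Theorem \ref{thm_rel} to the
second. The two finite sets share the point $\theta$, so their union has fewer
than $[2n(\theta - a) + 4] + [2n(b - \theta) + 4] - 1 = 2n(b-a) + 7$ points.
\pfbox

\end{document}
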